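# On the Complexity of Active-Set Strategies for Strongly Convex Finite Minimax Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

This paper determines how many iterations a classical active-set strategy needs to minimize the maximum of $q$ smooth, strongly convex functions of $d$ variables to tolerance $t$. The strategy minimizes over a working set, adds nearly maximal functions at the minimizer, and discards nothing. For fixed $d$ and fixed problem constants, we prove that $O(\log^{d+1}(1/t))$ iterations suffice, uniformly in $q$, and that this order is attained for every $d\ge2$. The uniform bounds previously known to us are polynomial in $1/t$. The upper bound extends to an exponential smoothing algorithm with adaptive precision, and to Kelley's method with nearest-point tie-breaking. In contrast, discarding inactive functions can force order $t^{-1/3}$ iterations for $d=3$, and the Zhou–Tits SQP iteration with minimal working sets can need order $t^{-1/2}$ iterations for $d=2$.

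**Key Words.** Finite minimax, active-set strategy, exchange method, exponential smoothing, iteration complexity.

## 1 Introduction

Discretized semi-infinite programs and worst-case design models lead to problems of the form

$$(P)\qquad \min_{x\in X}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x),\qquad Q\triangleq\{1,\dots,q\},\tag{1}$$

where $X\subset\mathbb R^d$, $d$ is small, and $q$ is very large. Practical algorithms for $(P)$ restrict most of their work to a working set $\Omega\subseteq Q$. A useful complexity bound for them must remain valid as the discretization is refined, that is, uniformly in $q$.

Pee and Royset [1] compare two ways of managing $\Omega$. Their smoothing algorithms, following [2], let functions accumulate, while the sequential quadratic programming (SQP) algorithm of Zhou and Tits [3] trims the working set in each iteration. Both perform well with $q=10^6$. However, the complexity theorem in [1] concerns an algorithm without a working set. That paper leaves open the iteration count of its active-set algorithms and the dependence of the SQP algorithm on the tolerance $t$.

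The basic accumulating strategy solves the problem restricted to $\Omega$, adds a function that is largest at the solution, and repeats. It goes back to the exchange and cutting-plane methods of [4–6]. For convex Lipschitz functions, a packing argument bounds its iterations by $O(t^{-d})$ [7]. For affine functions plus a common strongly convex quadratic, the bound is $O(1/t)$ [8, 9]. Linear rates are known for such methods, but their constants depend on the geometry of the particular family [10] or on nondegeneracy at the solution [11]. The standard negative example for Kelley's method needs order $c^d\log(1/t)$ iterations, with $c>1$ [12, Section 3.3.2]. For fixed $d$, these results leave an exponential gap.

We close this gap under the smoothness and strong convexity assumptions of [1]. For every fixed $d\ge2$, the worst-case number of iterations, over all $q$, is

$$\Theta\big(\log^{d+1}(1/t)\big).\tag{2}$$

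The upper bound requires no nondegeneracy and no relation among the functions. The lower bound rules out a linear rate that is uniform in $q$.

We also show that two features of the strategy are essential. The complexity becomes at least a power of $1/t$ if inactive functions are discarded, or if new functions are selected by a line search as in [3]. Our upper bound requires that functions be added at accurate solutions of the restricted problems. It therefore does not cover Algorithms 4.1 and 4.2 of [1] as stated, and we give a smoothing algorithm that it does cover.

These results concern the strategies themselves and not the best possible method for $(P)$. Center-of-gravity methods need only $O(\log(1/t))$ evaluations of $\psi$ and a subgradient for fixed $d$ [13], and dimension-free bounds polynomial in $1/t$ are given in [14, 15].

Our proofs draw on three earlier ideas. The determinant argument in Lemma 3.1 is the one used to construct barycentric spanners [16]. Logarithmic bounds for a one-dimensional relative of the strategy appear in [17]. The counter in Lemma 3.3 is in the spirit of deformed products [18].

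Section 2 states the assumptions. Section 3 proves (2). Section 4 presents the smoothing algorithm, and Section 5 treats trimming and SQP.

## 2 Restricted Problems

For nonempty $\Omega\subseteq Q$, let $\psi_\Omega(x)\triangleq\max_{j\in\Omega}f^j(x)$. We write $L_\Omega$ for its minimum over $X$ and $x_\Omega$ for its minimizer. We set $\psi^*\triangleq L_Q$ and $x^*\triangleq x_Q$.

**Assumption 2.1.** *The set $X$ is compact and convex, with diameter at most $R$. The functions $f^j$ are differentiable, and there are constants $K$ and $0<m\le M$ such that, for all $x,y\in X$ and $j\in Q$, $\|\nabla f^j(x)\|\le K$ and*

$$\frac m2\|y-x\|^2\le f^j(y)-f^j(x)-\langle\nabla f^j(x),y-x\rangle\le\frac M2\|y-x\|^2.\tag{3}$$

This includes the unconstrained problem under Assumptions 3.1 and 3.2 of [1], with constants independent of $q$. Indeed, if $\|\nabla f^j(0)\|\le K_0$ for all $j$, then $\langle\nabla f^j(x),x\rangle>0$ for $\|x\|>K_0/m$. The ball of radius $K_0/m$ thus contains the solution of every restricted problem and can serve as $X$.

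We need two standard facts.

**Proposition 2.1.** *Suppose that Assumption 2.1 holds and $\emptyset\ne\Omega\subseteq Q$.*

*(i) For all $x\in X$, $\psi_\Omega(x)\ge L_\Omega+\frac m2\|x-x_\Omega\|^2$.*

*(ii) There are a set $S\subseteq\Omega$, with $|S|\le d+1$, and weights $\mu^j>0$, $j\in S$, summing to one, such that $\sum_{j\in S}\mu^jf^j(x)\ge L_\Omega$ for all $x\in X$.*

**Proof.** Part (i) follows from strong convexity of $\psi_\Omega$. The convex sets $\{x\in X\mid f^j(x)<L_\Omega\}$, $j\in\Omega$, have empty intersection. By Helly's theorem, so do at most $d+1$ of them. The minimax theorem, applied to the corresponding functions, gives the weights, and we omit those that vanish. □

Our lower bounds use *normalized instances*, in which $X$ is the unit ball and

$$f^j(x)=\tfrac12\|x\|^2+\langle a^j,x\rangle+b^j,\qquad\|a^j\|\le1.\tag{4}$$

They satisfy Assumption 2.1 with $m=M=1$ and $K=R=2$. The unconstrained minimizer of each $\psi_\Omega$ is a convex combination of the vectors $-a^j$, so the constraint $x\in X$ can be ignored.

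If functions $f^j$ have the common Hessian $\sigma I$ and $\|\nabla f^j(0)\|\le\Gamma$, then

$$x\mapsto(\sigma/\Gamma^2)\,f^j(\Gamma x/\sigma)\tag{5}$$

defines a normalized instance. This scaling multiplies all differences of function values by $\sigma/\Gamma^2$.

## 3 Complexity of Accumulating Working Sets

We examine the following algorithm.

**Algorithm 3.1.** Accumulating Active-Set Algorithm

**Data:** Tolerance $t>0$; a set $\Omega_0\subseteq Q$ containing a function that attains $\psi$ at some point of $X$.

**Parameter:** $\gamma\in(0,1]$.

**Step 0.** Set $i=0$.

**Step 1.** Compute $x_i=x_{\Omega_i}$, $L_i=L_{\Omega_i}$, and the gap $\delta_i=\psi(x_i)-L_i$. If $\delta_i\le t$, stop.

**Step 2.** Form $\Omega_{i+1}$ by adding to $\Omega_i$ one or more indices $j$, each satisfying

$$f^j(x_i)-L_i\ge\gamma\delta_i.\tag{6}$$

Increase $i$ by one and go to Step 1. □

An *iteration* is an execution of Step 2. Condition (6) says that the added functions are $\epsilon$-active with $\epsilon=(1-\gamma)\delta_i$. The choice of $\Omega_0$ gives $L_0\ge\psi^*-KR$, so

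$$0\le\psi^*-L_i\le\min\{\delta_i,KR\},\qquad\psi(x_i)-\psi^*\le\delta_i.\tag{7}$$

Since $x_i$ is the unique minimizer of $\psi_{\Omega_i}$, (6) also gives $L_{i+1}>L_i$.

### 3.1 Flat Iterations

In this subsection, Assumption 2.1 holds, $t\le KR$, and the algorithm performs iterations $0,\dots,T-1$. Let

$$D\triangleq d+2,\qquad\theta\triangleq d+\frac Mm,\qquad N\triangleq D\Big(\frac{5D\theta}{\gamma}\Big)^D\log_2\frac{4KR}{t}.\tag{8}$$

No function exceeds $L_i$ by more than $\delta_i$ at $x_i$, but a function may lie far below $L_i$ there. We single out the added functions that do not.

**Definition 3.1.** *Let $0\le a\le l<T$. Iteration $l$ is $a$-flat if it adds a function $f^j$ whose linearization $\ell(x)=f^j(x_l)+\langle\nabla f^j(x_l),x-x_l\rangle$ satisfies*

$$|\ell(x_i)-L_i|\le\theta\delta_i\qquad\text{for all }a\le i\le l.\tag{9}$$

We show that flat iterations are rare, and that every restricted solution nevertheless depends on one.

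**Lemma 3.1.** *For each $a$, at most $N-1$ iterations are $a$-flat.*

**Proof.** For $i<T$, define

$$u_i\triangleq\frac1{\delta_i}\big(KR,\ K(x_i-x^*),\ \psi^*-L_i\big)\in\mathbb R^D.$$

By (7), $\|u_i\|\le2KR/t$. For an $a$-flat iteration $l$ with linearization $\ell$, define

$$v_l\triangleq\Big(\frac{\ell(x^*)-\psi^*}{KR},\ \frac{\nabla\ell}{K},\ 1\Big),\qquad\text{so that}\qquad\langle v_l,u_i\rangle=\frac{\ell(x_i)-L_i}{\delta_i}.$$

We have $\psi^*\ge\ell(x^*)\ge L_l-KR\ge\psi^*-2KR$. Hence, each component of $v_l$ is at most $2\le\theta$ in absolute value. For $i>l$, the added function belongs to $\Omega_i$, so $\ell(x_i)\le L_i$. Together with (6) and (9), this gives

$$\langle v_l,u_l-u_i\rangle\ge\gamma\quad(l<i<T),\qquad|\langle v_l,u_i\rangle|\le\theta\quad(a\le i\le l).\tag{10}$$

We scan the $a$-flat iterations in increasing order and maintain a basis of $\mathbb R^D$, initially the standard one. If $u_l$ has a coordinate of absolute value greater than 2 in the current basis, we exchange the corresponding basis vector for $u_l$. Each exchange at least doubles the absolute determinant. By Hadamard's inequality, the number $E$ of exchanges is at most $D\log_2(2KR/t)$.

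Let $l<l'$ be flat iterations that cause no exchange and are scanned with the same basis. The coordinate vectors $c,c'$ of $u_l,u_{l'}$ lie in $[-2,2]^D$. Each basis vector $b$ is a standard unit vector or some $u_i$ with $a\le i<l$, so $|\langle v_l,b\rangle|\le\theta$. By (10),

$$\gamma\le\langle v_l,u_l-u_{l'}\rangle\le D\theta\|c-c'\|_\infty.$$

Thus, each basis serves at most $P\triangleq(1+4D\theta/\gamma)^D$ such iterations. The number of $a$-flat iterations is at most

$$E+(E+1)P=(E+1)(P+1)-1\le N-1.\qquad\square$$

**Lemma 3.2.** *Let $1\le k\le T$, and let $S$ be the set in Proposition 2.1(ii) for $\Omega_k$. For every $0\le a<k$, some member of $S$ was added in an $a$-flat iteration $l$, with $a\le l<k$.*

**Proof.** For $a\le i<k$,

$$\sum_{j\in S}\mu^j\big(f^j(x_i)-L_i\big)\ge L_k-L_i>0.$$

The terms with $j\in\Omega_a$ are nonpositive because $\Omega_a\subseteq\Omega_i$. The sum over $S\setminus\Omega_a$ is therefore positive, and this set is nonempty.

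Choose $j\in S\setminus\Omega_a$ with the largest weight. This choice does not depend on $i$. There are at most $d$ other terms, each at most $\mu^j\delta_i$. Consequently,

$$-d\,\delta_i\le f^j(x_i)-L_i\le\delta_i\qquad(a\le i<k).\tag{11}$$

Let $l$ be the iteration in which $j$ was added, so that $a\le l<k$, and let $\ell$ be the linearization of $f^j$ at $x_l$. For $a\le i\le l$, Proposition 2.1(i) and (7) give

$$\frac m2\|x_l-x_i\|^2\le\psi_{\Omega_i}(x_l)-L_i\le L_l-L_i\le\delta_i.$$

By (3), $0\le f^j(x_i)-\ell(x_i)\le(M/m)\delta_i$. Combining this with (11) yields (9). □

### 3.2 Upper Bound

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $t\le KR$. For every $q$ and all choices in Step 2, Algorithm 3.1 stops at a point $x_i$ with $\psi(x_i)-\psi^*\le t$ after fewer than*

$$N^{d+1}=\Big[(d+2)\Big(\frac{5(d+2)(d+M/m)}{\gamma}\Big)^{d+2}\log_2\frac{4KR}{t}\Big]^{d+1}\tag{12}$$

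*iterations.*

**Proof.** Suppose that the algorithm performs $T\ge N^{d+1}$ iterations. We construct nested integer intervals $I_1\supseteq\dots\supseteq I_{d+2}$, starting from $I_1=\{0,\dots,T-1\}$.

Given $I_s$, with first element $a_s$, delete its $a_s$-flat iterations. By Lemma 3.1, this divides $I_s$ into at most $N$ possibly empty intervals. Let $I_{s+1}$ be a longest one. Then $|I_{s+1}|+1\ge(|I_s|+1)/N$, so $I_1,\dots,I_{d+2}$ are all nonempty.

Let $k-1\in I_{d+2}$, and let $S$ be as in Lemma 3.2. For each $s=1,\dots,d+2$, a member of $S$ was added in an $a_s$-flat iteration $l_s$, with $a_s\le l_s<k$. For $s\le d+1$, the interval $I_{s+1}$ contains $a_{s+1},\dots,k-1$ and contains no $a_s$-flat iteration. Hence,

$$l_s<a_{s+1}\le l_{s+1}.$$

Each function is added only once, so $|S|\ge d+2$. This contradicts Proposition 2.1(ii). The accuracy at termination follows from (7). □

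The bound depends on $m$ only through $M/m$. This lets us remove strong convexity when the functions in the working set are affine.

**Corollary 3.1.** *Let $X$ be compact and convex, with diameter at most $R$, and let $\psi$ be any convex function on $X$. Apply Kelley's method from $\bar x\in X$, using subgradients of norm at most $K$. Take each iterate to be the minimizer of the cutting-plane model over $X$ that is nearest to $\bar x$. For $t\le KR$, the difference between $\psi$ and the model at some iterate is at most $t$ within $C\log^{d+1}(4KR/t)$ iterations, where $C$ depends only on $d$.*

**Proof.** Consider $T$ initial iterations in which the difference exceeds $t$. The cuts generated in them, together with the cut at $\bar x$, form a finite affine family. Each cut is a largest member of this family at the point where it was generated.

Add $\frac\sigma2\|x-\bar x\|^2$ to every cut. As $\sigma\downarrow0$, the minimizer of each perturbed model converges to the minimizer of the original model nearest to $\bar x$. For small $\sigma$, the same working sets therefore form $T$ iterations of Algorithm 3.1 with $\gamma=1/2$, $M/m=1$, and gradient bound $2K$. Theorem 3.1 applies. □

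### 3.3 Lower Bound

We next show that the exponent $d+1$ is sharp. We build a counter with $d$ digits in base $n$, place it in a small ball, and make the algorithm visit $n$ such balls. In this subsection, $d,n\ge2$, $Y\triangleq n^{2^d}$, and $C$ denotes constants that depend only on $d$. Subscripts on $y$ and $w$ denote components.

**Lemma 3.3.** *Let $\bar k=n^d-1$. There are points $y(0)=0,y(1),\dots,y(\bar k)\in[0,Y]^d$ and affine functions $g_1,\dots,g_{\bar k}$, with coefficients bounded by $2^{Cn}$, such that the following hold.*

*(i) $g_l(y(k))\le0$ for $l\le k$. If $k<\bar k$, then $g_{k+1}(y(k))$ is at least 3 and exceeds every other $g_l(y(k))$.*

*(ii) Let $\epsilon\ge0$. If $y_s\ge-\epsilon$ for all $s$ and $g_l(y)\le\epsilon$ for all $l\le k$, then $y_s\ge y_s(k)-(1+Y)^d\epsilon$ for all $s$.*

*(iii) If $y_1>Y$ and $y_s\ge2Yy_{s-1}$ for $s\ge2$, then $g_l(y)<0$ for all $l$.*

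**Proof.** Let $r_1,\dots,r_d$ be the base-$n$ digits of $k$, most significant first. With the convention $y_0=0$, define

$$y_s(k)=n\,y_{s-1}(k)^2+r_s.$$

The integer $y_s(k)$ depends only on $(r_1,\dots,r_s)$, increases strictly in lexicographic order, and is less than $n^{2^s-1}$. Let $A_s$ be the set of its values, and let $A_0=\{0\}$.

For $a\in A_{s-1}$, let $a^+$ be the next element of $A_{s-1}$, or $a+1$ if there is none. Put

$$b=n(a+a^+)-\frac{n-1}{a^+-a}\in[1,Y].$$

For $1\le r\le n-1$, define

$$g_{s,a,r}(y)=3^{ns-r}\big[na^2+r+b(y_{s-1}-a)-y_s\big].\tag{13}$$

If $r_s$ is the last nonzero digit of $k\ge1$, set $g_k=g_{s,y_{s-1}(k),r_s}$. This lists each function (13) exactly once.

At $y(k)$, with $c=y_{s-1}(k)$, the bracket in (13) equals

$$r-r_s-n(c-a)(c-a^+)-(n-1)\frac{c-a}{a^+-a}.\tag{14}$$

If $c=a$, this is $r-r_s$. If $c\ge a^+$, it is at most $r-r_s-(n-1)\le0$. If $c<a$, it is at most $(n-1)-2n(a-c)+(n-1)(a-c)<0$. Thus, the functions that are positive at $y(k)$ are exactly those with $a=y_{s-1}(k)$ and $r>r_s$. All have index greater than $k$.

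For $k<\bar k$, let $s$ be the last position with $r_s<n-1$. Then $g_{k+1}(y(k))=3^{ns-r_s-1}\ge3$. Any other positive function has a position $s'\le s$. Its leading factor in (13) is smaller than that of $g_{k+1}$ by the factor $3^{-e}$, where $e=n(s-s')+r-r_s-1\ge1$. Its bracket is $r-r_{s'}\le e+1$. Since $(e+1)3^{-e}<1$, part (i) follows.

For (ii), fix $s$. If $r_s\ge1$, then $g_{s,y_{s-1}(k),r_s}$ vanishes at $y(k)$. If $r_s=0$ and $y_{s-1}(k)>0$, write $y_{s-1}(k)=a^+$; then $g_{s,a,n-1}$ vanishes there by (14). In both cases the vanishing function has index at most $k$, and therefore

$$y_s-y_s(k)\ge b\big(y_{s-1}-y_{s-1}(k)\big)-\epsilon.$$

In the remaining case $y_s(k)=0$, so $y_s-y_s(k)\ge-\epsilon$. Induction on $s$ proves (ii).

Under the conditions of (iii), the bracket in (13) is at most $Y+Yy_{s-1}-y_s<0$. □

**Lemma 3.4.** *Let $\nu\in\mathbb R^d$ be a unit vector and $0<\eta\le1/2$. There is a finite family $H$ of affine functions, with gradient norms at most $(2^n/\eta)^C$, such that the following hold.*

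*(i) If $\|x\|\le1$ and $\langle\nu,x\rangle\ge2\eta$, then $h(x)<0$ for all $h\in H$.*

*(ii) Apply Steps 1 and 2 on $\mathbb R^d$, with $\gamma=1$ and $t<2$, to the functions $\frac12\|x\|^2$ and $\frac12\|x\|^2+h(x)$, $h\in H$. Start with $\frac12\|x\|^2$ alone in the working set. Then there are at least $n^d$ iterations, and all iterates have norm at most $2\eta$. At the last iterate, $\max_{h\in H}h\le0$. At every earlier iterate, $\max_{h\in H}h\ge3$ and the gap is at least 2.*

**Proof.** Let $w_s=(6Y)^s$ and $\Lambda=18dY\|w\|_1/\eta^2$. Let $\Pi$ be a linear map that annihilates $\nu$ and maps $\nu^\perp$ isometrically onto $\{y\mid\sum_sy_s=0\}$. Introduce the coordinates

$$y=\Lambda\Big[\Big(\frac{\langle\nu,x\rangle}{\eta}-1\Big)w+\Pi x\Big].\tag{15}$$

Summing the components of (15) determines $\langle\nu,x\rangle$, and then (15) determines $\Pi x$. This gives the inverse $x=\eta\nu+By/\Lambda$, where $B$ is linear and

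$$\langle\nu,By\rangle=\frac{\eta}{\|w\|_1}\sum_sy_s,\qquad\|By\|\le3\|y\|_1.$$

Write $\phi(y)=\frac12\|x\|^2$ and $c=\eta^2/(\|w\|_1\Lambda)=18dY/\Lambda^2$. With $e_s$ the standard unit vectors,

$$\frac{\partial\phi}{\partial y_s}(y)=c+\frac{\langle By,Be_s\rangle}{\Lambda^2}\in\Big[\frac c2,\frac{3c}2\Big]\qquad\text{for }y\in[0,Y]^d.\tag{16}$$

Let $G$ be the maximum of all $|g_l|$ over $\|x\|\le1$. The family $H$ consists of the functions $g_l$ and the $d$ *entry functions* $-2d(G+3)y_s$, all viewed as functions of $x$. Their gradients satisfy the stated bound.

Under the conditions of (i), $y=\Lambda(\tau w+\Pi x)$ with $\tau\ge1$, so $y_s/(\Lambda\tau w_s)\in[1/2,3/2]$. The entry functions are negative and Lemma 3.3(iii) applies. This proves (i).

For (ii), the restricted objective is $\phi+\pi$, where $\pi$ is the maximum of zero and the members of $H$ added so far.

Suppose first that only entry functions have been added and that the $s$th is missing. At $y=-e_s$, we have $\pi=0$ and

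$$\phi\le\phi(0)-c+\frac9{2\Lambda^2}\le\phi(0)-\frac c2.$$

The current iterate therefore satisfies $\phi+\pi\le\eta^2/2-c/2$. In particular, $\|x\|\le\eta$ and $\pi<1$. Convexity gives $\phi(y)\ge\phi(0)+c\sum_sy_s$, so $\sum_sy_s\le-1/2$. Some entry function is then at least $G+3$. Hence, the gap is at least 2 and only entry functions are added. This continues until all $d$ are present.

Suppose next that the added functions are the entry functions and $g_1,\dots,g_k$, with $k\ge0$. By convexity, (16), and Lemma 3.3(ii), every $y$ satisfies

$$\phi(y)\ge\phi(y(k))-\tfrac32cd(1+Y)^d\pi(y)\ge\phi(y(k))-\pi(y).$$

Since $\pi(y(k))=0$, the iterate is $y(k)$. Its norm in the $x$-coordinates is at most $\eta+3dY/\Lambda\le2\eta$. By Lemma 3.3(i), the algorithm adds exactly $g_{k+1}$, with gap at least 3, unless $k=\bar k$. In that case all members of $H$ are nonpositive. There are at least $1+\bar k=n^d$ iterations in total. □

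**Theorem 3.2.** *For every $d\ge2$, there are $c,t_0>0$ with the following property. For each $t\in(0,t_0]$, there are a normalized instance and an admissible singleton $\Omega_0$ on which Algorithm 3.1 with $\gamma=1$ performs at least $c\log^{d+1}(1/t)$ iterations, however ties are resolved.*

**Proof.** For $i=0,\dots,n$, let

$$u_i=(-1/8)^{i+1},\qquad z_i=(u_i,u_i^2,0,\dots,0),\qquad\nu_i=\frac{(-2u_i,1,0,\dots,0)}{\sqrt{1+4u_i^2}}.$$

Let $\eta=u_n^2/50$, and let $X_i$ be the ball of radius $2\eta$ about $z_i$. For $i=1,\dots,n$, *group $i$* consists of

$$F^i(x)=\tfrac12\|x-z_i\|^2-u_i^2\qquad\text{and}\qquad F^i(x)+h(x-z_i),\quad h\in H_i,$$

where $H_i$ is given by Lemma 3.4 for $\nu_i$ and $\eta$. The instance is the union of the groups.

For $l\ne i$, we have $\|z_i-z_l\|\le1/2$ and

$$\langle\nu_l,z_i-z_l\rangle=\frac{(u_i-u_l)^2}{\sqrt{1+4u_l^2}}\ge4\eta.$$

By Lemma 3.4(i), $F^l$ is strictly the largest member of group $l$ on $X_i$. Furthermore,

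$$F^l(z_i)=\tfrac12(u_l-u_i)^2\big(1+(u_l+u_i)^2\big)-u_l^2,$$

and $(u_l+u_i)^2\le0.02$ for $l\ne i$. It follows that

$$\frac{F^l(z_i)}{u_i^2}\ \begin{cases}\le-22,&l<i,\\=-1,&l=i,\\\in[0.61,0.65],&l=i+1,\\\le0.53,&l\ge i+2.\end{cases}\tag{17}$$

Each difference $F^l-F^{l'}$ is affine with gradient norm at most $1/2$. On $X_i$, it deviates from its value at $z_i$ by at most $\eta\le u_i^2/50$. Thus, on $X_i$:

- (a) all members of groups $l<i$ lie below $F^i$;
- (b) all members of groups $l>i$ lie below $F^i+3$;
- (c) if $i<n$, then $F^{i+1}$ is strictly the largest function outside group $i$, and it exceeds $F^i+\eta$ when $i\ge1$.

By (c), $F^1$ attains $\psi$ at $z_0$, so we may start with $F^1$ alone.

Suppose that the working set consists of $F^i$ and members of earlier groups. We claim that the algorithm follows a run in Lemma 3.4(ii), translated by $z_i$. The points of such a run lie in $X_i$. By (a), each also minimizes the restricted objective with the earlier groups included. By (b), the largest functions belong to group $i$ at every point of the run but the last. This proves the claim. At the last point, if $i<n$, (c) shows that $F^{i+1}$ is added, with gap greater than $\eta$.

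There are consequently at least $n^{d+1}$ iterations with gap greater than $\eta$. All gradients at the origin are bounded by some $\Gamma\in[1,2^{Cn}]$. After the scaling (5), these gaps exceed $2^{-C'n}$, where $C'$ depends only on $d$. We take $n=\lfloor\log_2(1/t)/C'\rfloor$. □

## 4 A Smoothing Algorithm with Adaptive Precision Adjustment

Since Theorem 3.1 allows $\gamma<1$, the restricted problems need not be solved exactly. We use the exponential smoothing function [19]

$$\psi_{p\Omega}(x)\triangleq\frac1p\log\sum_{j\in\Omega}\exp(pf^j(x)),\qquad0\le\psi_{p\Omega}(x)-\psi_\Omega(x)\le\frac{\log|\Omega|}{p}.\tag{18}$$

The next algorithm compares the error due to omitted functions with the error due to smoothing. It uses this comparison to choose between enlarging $\Omega$ and increasing $p$.

**Algorithm 4.1.** Accumulating Smoothing Algorithm

**Data:** Tolerance $t>0$; $\bar x\in X$; the constants $K$ and $m$.

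**Step 0.** Set $p=1$ and $\Omega=\{j\}$, where $f^j(\bar x)=\psi(\bar x)$.

**Step 1.** Find $y\in X$ with $\psi_{p\Omega}(y)\le\min_X\psi_{p\Omega}+1/p$.

**Step 2.** Compute

$$\Delta=\psi(y)-\psi_\Omega(y),\qquad r=K\sqrt{\frac{2(1+\log|\Omega|)}{mp}}.$$

If $\Delta+r\le t$, stop.

**Step 3.** If $\Delta\ge4r$, add to $\Omega$ one index $j$ with $f^j(y)=\psi(y)$. Otherwise, double $p$. Go to Step 1. □

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, with $d,m,M,K,R$ fixed. Algorithm 4.1 stops with $\psi(y)-\psi^*\le t$. As $t\downarrow0$, both the size of the working set and the number of executions of Step 2 are $O(\log^{d+1}(1/t))$, and $p=O(t^{-2}\log\log(1/t))$. These bounds are uniform in $q$.*

**Proof.** By (18), $\psi_\Omega(y)-L_\Omega\le(1+\log|\Omega|)/p$. Proposition 2.1(i) then gives $|f^j(y)-f^j(x_\Omega)|\le r$ for all $j\in Q$. In particular,

$$\psi(y)-\psi^*\le\psi(y)-L_\Omega\le\Delta+r,$$

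which justifies the stopping test.

Let $\delta=\psi(x_\Omega)-L_\Omega$, so that $\delta\le\Delta+2r$. If Step 3 adds $j$, then $\Delta\ge4r$ and $\Delta+r>t$. Hence,

$$f^j(x_\Omega)-L_\Omega\ge\Delta-r\ge\frac{\Delta+2r}2\ge\frac\delta2,\qquad\delta\ge\Delta-r>\frac t2.$$

The successive working sets thus form part of a run of Algorithm 3.1 with $\gamma=1/2$ and tolerance $t/2$. Theorem 3.1 bounds $|\Omega|$.

If Step 3 doubles $p$, then $t<5r$, which means that

$$p<\frac{50K^2(1+\log|\Omega|)}{mt^2}.$$

This gives the bound on $p$ and shows that there are $O(\log(1/t))$ doublings. □

Step 1 involves only the working set. Outside that step, the algorithm uses $O(q\log^{d+1}(1/t))$ function values and no gradients.

## 5 Trimmed Working Sets and SQP

We now show that both accumulation and the selection rule (6) matter, even on normalized instances.

### 5.1 Discarding Inactive Functions

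The *trimmed version* of Algorithm 3.1 replaces Step 2 by

$$\Omega_{i+1}=\{j\in\Omega_i\mid f^j(x_i)=L_i\}\cup\{j\in Q\mid f^j(x_i)=\psi(x_i)\}.\tag{19}$$

**Theorem 5.1.** *Let $d=3$. There is a $c>0$ such that, for every sufficiently small $t$, there are a normalized instance and an admissible $\Omega_0$ on which the trimmed version needs at least $ct^{-1/3}$ iterations to reach $\psi(x_i)-\psi^*\le t$.*

**Proof.** Write $x=(\ell_1,\ell_2,w)$ and $\ell_0=1-\ell_1-\ell_2$, and read the indices of $\ell$ modulo 3. The iterates will circle the triangle $\ell_0,\ell_1,\ell_2\ge0$ while $w$ increases slowly.

Let $n\ge1$ and $\epsilon=1/(20(n+1))$. For $k=0,\dots,n$, set

$$A_k=\tfrac12-(k+1)\epsilon,\qquad c_k=2-4(k-1)\epsilon,\qquad\phi_k=2k\epsilon+\epsilon\ell_{k-1}+A_k\ell_k-w.$$

Then $A_k\in[0.45,0.5]$ and $c_k\in[1.8,2.1]$. With $\sigma>0$ chosen below, the functions are

$$f^0=\frac w{10}+\frac\sigma2\|x\|^2,\qquad F^k=f^0+c_k\phi_k,\qquad G^k=f^0-\frac{\ell_k}\epsilon.$$

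There are only three distinct functions $G^k$.

Define points $y_k$ and, for $k<n$, $z_k$ by

$$y_k:\ \ell_{k-1}=\ell_k=\phi_k=0,\qquad z_k:\ \ell_k=\phi_k=\phi_{k+1}=0.$$

At $y_k$, we have $\ell_{k+1}=1$ and $w=2k\epsilon$. At $z_k$, we have $\ell_{k+1}=-\epsilon/A_k$ and $w=(2k+1)\epsilon+\epsilon^2/A_k$. Direct calculation gives

$$\begin{aligned}\nabla w&=\epsilon\nabla\ell_{k-1}+A_k\nabla\ell_k-\nabla\phi_k,\\ \nabla w&=\frac{A_{k+1}^2+\epsilon^2}{A_k}\nabla\ell_k-\frac{A_{k+1}}{A_k}\nabla\phi_k-\frac\epsilon{A_k}\nabla\phi_{k+1}.\end{aligned}\tag{20}$$

In each line, the coefficients of the vectors $\nabla\ell$ and $-\nabla\phi$ lie in $[\epsilon,1]$. These three vectors have entries at most 1 in absolute value and absolute determinant at least $0.45$. Also, $\|y_k\|,\|z_k\|\le2$.

Hence, if $\sigma=c'\epsilon$ for a sufficiently small absolute constant $c'\in(0,1]$, the corresponding coefficients of $\nabla f^0(y_k)$ and $\nabla f^0(z_k)$ lie in $(0,1/5]$. Dividing them by $c_k$, $c_{k+1}$, or $1/\epsilon$, as appropriate, gives positive multipliers with sum less than one. The remaining weight is assigned to $f^0$. Thus, $y_k$ and $z_k$ solve the restricted problems for

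$$U_k=\{f^0,F^k,G^k,G^{k-1}\}\qquad\text{and}\qquad V_k=\{f^0,F^k,G^k,F^{k+1}\},$$

respectively, with all four functions active.

Let $k<n$. At $y_k$, a function $F^l$ with $l\equiv k+1\pmod3$ satisfies

$$F^l-f^0=(1-w)^2-\big(w-2(l-1)\epsilon\big)^2.$$

This is largest only for $l=k+1$, where it is at least $0.81$. The remaining functions exceed $f^0$ by at most $0.21$. The algorithm therefore adds $F^{k+1}$ to $U_k$. Since $G^{k-1}(z_k)<f^0(z_k)$, the next iterate is $z_k$, with active set $V_k$.

At $z_k$, we have $G^{k+1}-f^0=1/A_k\ge2$. The values of $\phi_l+w$ at the vertices of the triangle lie in $[0,0.55]$, so

$$F^l(z_k)-f^0(z_k)\le2.1\cdot0.55\,(1+\epsilon/A_k)<2.$$

The algorithm therefore adds $G^{k+1}$ to $V_k$. Since $\phi_k(y_{k+1})=-\epsilon$, the next iterate is $y_{k+1}$, with active set $U_{k+1}$.

Starting from $U_0$, the first $2n$ iterates thus satisfy $\psi\ge0.81$. At $(1/3,1/3,1)$, we have $\psi=f^0\le0.2$. Hence, $U_0$ is admissible and all these iterates have error greater than $1/2$. The gradients at the origin are $O(1/\epsilon)$, so the scaling (5) leaves errors of order $\epsilon^3$. Taking $n$ to be a small multiple of $t^{-1/3}$ completes the proof. □

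### 5.2 Selecting Functions by Line Search

On a normalized instance, the SQP model with the identity matrix is exact for the functions in the working set. The BFGS formula then preserves the identity, and the second-order correction vanishes. With the smallest working sets that it permits, the iteration of [3] takes the following form.

**Algorithm 5.1.** SQP Iteration on a Normalized Instance

**Data:** $x_1\in\mathbb R^d$.

**Parameters:** $\alpha\in(0,1/2]$, $\beta\in(0,1)$.

**Step 0.** Set $k=1$, and let $\Omega_1$ consist of the functions attaining $\psi(x_1)$.

**Step 1.** Set $h_k=x_{\Omega_k}-x_k$. Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$f^j(x_k+\lambda h_k)\le\psi(x_k)-\alpha\lambda\|h_k\|^2\qquad\text{for all }j\in Q.\tag{21}$$

**Step 2.** Set $x_{k+1}=x_k+\lambda_kh_k$. Let $\Omega_{k+1}$ consist of the functions with positive multipliers at $x_{\Omega_k}$, those attaining $\psi(x_{k+1})$, and, if $\lambda_k<1$, one function violating (21) at $\lambda_k/\beta$. Increase $k$ by one and go to Step 1. □

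**Theorem 5.2.** *Let $d=2$ and fix $\alpha,\beta$. There is a $c>0$ such that, for every sufficiently small $t$, there are a normalized instance and a run of Algorithm 5.1 from the origin that needs at least $ct^{-1/2}$ iterations to reach $\psi(x_k)-\psi^*\le t$. If $\beta\ge3/4$, this holds for every choice of violating function in Step 2.*

**Proof.** The algorithm is invariant under (5) with $\sigma=1$, so we normalize at the end. Let $n\ge2$ and $\varphi=1/(10n)$. Let $\tau\le1/(20n)$ be a power of $\beta$, and set

$$G=\frac2{(1-\beta)\sin\varphi},\qquad e_k=(\cos k\varphi,\sin k\varphi),\qquad\nu_k=(\sin k\varphi,-\cos k\varphi).$$

With $b=(1,-1)$ and $x_1=0$, define recursively

$$a_k=\langle b-x_k,e_k\rangle,\qquad x_{k+1}=x_k+\tau a_ke_k.$$

By induction, $\|x_k\|\le0.06$ and $a_k\in[0.83,1.06]$ for $k\le n$. The functions are

$$f^0(x)=\tfrac12\|x-b\|^2,\qquad f^k(x)=f^0(x)+G\langle\nu_k,x-x_k\rangle,\quad k=1,\dots,n.$$

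Since $\langle\nu_l,e_k\rangle=\sin((l-k)\varphi)$, we have $\psi(x_k)=f^0(x_k)=f^k(x_k)$, and $f^l(x_k)<f^0(x_k)$ for $l>k$. We also have $f^l\le f^0$, for $l\le k$, on the ray from $x_k$ in direction $e_k$.

Suppose that the iterate is $x_k$ and $\{0,k\}\subseteq\Omega_k\subseteq\{0,\dots,k\}$, as holds for $k=1$. At $x_k+a_ke_k$, the gradient of $f^0$ is $-\rho\nu_k$, where $\rho=\langle b-x_k,\nu_k\rangle\in(0,2)$. Since $\rho<G$, a convex combination of $\nabla f^0$ and $\nabla f^k$ vanishes there. Hence, $h_k=a_ke_k$, and

$$f^0(x_k+\lambda h_k)-\psi(x_k)=-\lambda(1-\lambda/2)a_k^2.\tag{22}$$

In particular, $f^0$ satisfies (21) for all $\lambda\in(0,1]$.

Let $k<n$. The step $\tau$ is acceptable because $\psi(x_{k+1})=f^0(x_{k+1})$. For $\lambda=\tau/\beta$, however,

$$f^{k+1}(x_k+\lambda h_k)-\psi(x_k)\ge-\lambda a_k^2+G(\lambda-\tau)a_k\sin\varphi=\lambda a_k(2-a_k)>0.$$

By convexity, all longer steps fail as well. Thus, $\lambda_k=\tau$, and selecting $f^{k+1}$ continues the induction.

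If $\beta\ge3/4$ and $2\le s\le n-k$, then at the last rejected point

$$f^{k+s}-f^0\le G\tau\Big(\tfrac13a_k\sin(s\varphi)-a_{k+1}\sin((s-1)\varphi)\Big)<0,$$

because $\sin(s\varphi)\le2\sin((s-1)\varphi)$. In this case $f^{k+1}$ is the only violating function.

Finally, $\psi=f^0$ at $x_n+a_ne_n$. By (22), $\psi(x_k)-\psi^*\ge a_n^2/2>1/3$ for all $k\le n$. The gradients at the origin are at most $G+2=O(n)$, so normalization leaves errors of order $n^{-2}$. We take $n$ to be a small multiple of $t^{-1/2}$. □

The theorem covers the values $\alpha=0.5$ and $\beta=0.8$ used in [1]. Its proof is unchanged if no function is ever discarded, so the slow progress is caused by the selection rule. It does not cover implementations that add further functions heuristically.

## 6 Conclusions

For smooth, strongly convex minimax problems in fixed dimension $d\ge2$, adding a largest function at each restricted solution has worst-case iteration complexity $\Theta(\log^{d+1}(1/t))$, where the worst case is taken over all $q$. The upper bound is preserved under approximate selection and under exponential smoothing with adaptive precision. Discarding inactive functions, or selecting functions by line search, can raise the complexity to a power of $1/t$ in dimensions three and two, respectively. The constant in (12) grows rapidly with $d$. We have not determined its best value or the exact exponents for the two slower strategies.

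## References

[1] E. Y. Pee and J. O. Royset. On Solving Large-Scale Finite Minimax Problems using Exponential Smoothing. *J. Optimization Theory and Applications*, 148(2):390–421, 2011.

[2] E. Polak, R. S. Womersley, and H. X. Yin. An Algorithm Based on Active Sets and Smoothing for Discretized Semi-Infinite Minimax Problems. *J. Optimization Theory and Applications*, 138:311–328, 2008.

[3] J. L. Zhou and A. L. Tits. An SQP Algorithm for Finely Discretized Continuous Minimax Problems and other Minimax Problems with Many Objective Functions. *SIAM J. Optimization*, 6(2):461–487, 1996.

[4] E. W. Cheney and A. A. Goldstein. Newton's Method for Convex Programming and Tchebycheff Approximation. *Numerische Mathematik*, 1:253–268, 1959.

[5] J. E. Kelley. The Cutting-Plane Method for Solving Convex Programs. *J. SIAM*, 8(4):703–712, 1960.

[6] J. W. Blankenship and J. E. Falk. Infinitely Constrained Optimization Problems. *J. Optimization Theory and Applications*, 19(2):261–281, 1976.

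[7] A. Mutapcic and S. Boyd. Cutting-Set Methods for Robust Convex Optimization with Pessimizing Oracles. *Optimization Methods and Software*, 24(3):381–406, 2009.

[8] K. L. Clarkson. Coresets, Sparse Greedy Approximation, and the Frank–Wolfe Algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

[9] C. H. Teo, S. V. N. Vishwanathan, A. J. Smola, and Q. V. Le. Bundle Methods for Regularized Risk Minimization. *J. Machine Learning Research*, 11:311–365, 2010.

[10] S. Lacoste-Julien and M. Jaggi. On the Global Linear Convergence of Frank–Wolfe Optimization Variants. *Advances in Neural Information Processing Systems*, 28, 2015.

[11] A. Flinth, F. de Gournay, and P. Weiss. On the Linear Convergence Rates of Exchange and Continuous Methods for Total Variation Minimization. *Mathematical Programming*, 190:221–257, 2021.

[12] Yu. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer, 2004.

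[13] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[14] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss. arXiv:2105.01778, 2021.

[15] E. Gladin, A. Popova, and G. Babinskii. Sampled-Max Subgradient Method for Convex Finite-Max Optimization. arXiv:2609.32872, 2026.

[16] B. Awerbuch and R. Kleinberg. Online Linear Optimization and Adaptive Routing. *J. Computer and System Sciences*, 74(1):97–114, 2008.

[17] T. Radzik. Newton's Method for Fractional Combinatorial Optimization. *Proceedings 33rd IEEE Symposium on Foundations of Computer Science*, 1992.

[18] N. Amenta and G. M. Ziegler. Deformed Products and Maximal Shadows of Polytopes. *Contemporary Mathematics*, 223:57–90, 1999.

[19] B. W. Kort and D. P. Bertsekas. A New Penalty Function Method for Constrained Minimization. *Proceedings IEEE Conference on Decision and Control*, 1972.
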